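# The Redundancy of Lossy Transmission of Correlated Gaussian Sources over Gaussian Two-Way Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals exchange $K$ letters of a memoryless Gaussian source pair with correlation $0<|\rho|<1$ over a two-way channel with independent white Gaussian noises. The rate is fixed, the expected powers are constrained, and distortion is mean squared error. Weng, Alajaji, and Linder found the limiting distortions and showed that non-adaptive codes approach them. We determine the order of this convergence. The smallest gap to the limit that can be attained in both directions at once is $\Theta(\log K/K)$. The converse covers all adaptive codes and rests on an inequality that couples the two directions. Without adaptation the gap is $\Theta(\sqrt{\log K/K})$, and at rate one we locate its constant within a factor $\sqrt{1+\rho^2/(1+\mathrm{SNR})^2}$. Adaptation therefore reduces the required blocklength almost quadratically, although it changes neither the capacity region nor the distortion region.

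## I. Introduction

On a two-way channel (TWC) [1], each terminal may adapt its inputs to what it has received. For the TWC with additive white Gaussian noise (AWGN), Han showed that this freedom does not enlarge the capacity region [2]. Weng, Alajaji, and Linder [3] proved a source-channel counterpart. Suppose that unit-variance Gaussian sources with correlation $\rho$ are sent at $r$ source letters per channel use, with signal-to-noise ratios (SNRs) $\gamma_1,\gamma_2$. Then the least achievable distortions are
$$D_i^*=(1-\rho^2)(1+\gamma_i)^{-1/r},\qquad i=1,2,$$
and two separate one-way codes approach them. For $\rho=0$ and $r=1$, scalar coding attains $D_i^*$ exactly. For $\rho\ne0$, the codes of [3] are long, and the linear scalar code examined there falls short. This leaves open how long a code must be, and whether adaptation can shorten it.

The problem has been approached from several sides. The later two-way coding theorems of [4] concern infinite blocklength, and adaptation on the AWGN-TWC has been used to improve the reliability of independent messages [5]. For one-way Gaussian transmission with decoder side information, there are asymptotically optimal analog and hybrid schemes [6], [7] and numerically optimized scalar maps [8]. Without side information, excess-distortion probabilities are treated in [9]. For expected distortion, the closest converse we know is due to Kochman, Ordentlich, and Polyanskiy [10]. They prove a gap of $\Omega(K^{-1/2})$ for a binary symmetric source and channel with bandwidth expansion and no feedback, and leave the exact order open. The closest achievability result is that of Kostina, Polyanskiy, and Verdú [11], who obtain $O(\log K/K)$ with variable-length codes and a free noiseless feedback link. None of these results gives a lower bound on the speed of convergence in the system of [3].

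In this paper we measure a code by its redundancies $L_i=\frac K2\log(D_i/D_i^*)$, keeping the expected power constraints and independent noises of [3]. In the first part we show that, for fixed $0<|\rho|<1$, rate and SNRs, every code satisfies
$$(1+L_1)\,e^{L_2}\ge c\sqrt K$$
for a constant $c>0$. Thus the two directions constrain each other at finite blocklength, even though the limiting region is a rectangle. In particular, $\max_iL_i\ge(\frac12-o(1))\log K$. We attain the order $\log K$ with a fixed-length code that pays for all of its feedback. In the second part we show that the optimal non-adaptive redundancy has order $\sqrt{K\log K}$. Both results include $r=1$, where independent sources have no redundancy at all.

Our adaptive code combines stop-feedback threshold decoding [11], [12], Poisson sampling [13], [14], successive refinement with side information [15], and stages of shrinking length, as in [16]. In the converses, we read the slack in the usual argument as a relative entropy, as in [17]. We also use the viewpoint of [10] that a good code must withstand slightly atypical noise.

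Section II gives the model and some common tools. Sections III and IV treat transmission with and without adaptation, and Section V concludes.

## II. Lossy Transmission over AWGN-TWCs

### A. System Model

Terminals 1 and 2 observe $U\in\mathbb R^K$ and $V\in\mathbb R^K$, respectively. The pairs $(U_k,V_k)$ are i.i.d. and jointly Gaussian, with zero means, unit variances, and correlation $\rho$. After a change of sign we may assume $0<\rho<1$. Put $s^2=1-\rho^2$ and $\lambda=\rho^2/s^2$.

Terminal $i$ receives $Y_{in}=X_{1n}+X_{2n}+Z_{in}$ at times $n=1,\dots,N$ and can subtract its own input. After scaling, terminals 2 and 1 therefore observe, respectively,
$$A_n=X_{1n}+Z_{2n},\qquad B_n=X_{2n}+Z_{1n},$$
where the $Z_{in}$ are i.i.d. $\mathcal N(0,1)$ and independent of the sources.

**Definition 1.** A $(K,N)$ code consists of encoders $X_{1n}=f_{1n}(U,B^{n-1})$ and $X_{2n}=f_{2n}(V,A^{n-1})$ with $\mathbb E\sum_nX_{in}^2\le N\gamma_i$, and decoders $\hat U(V,A^N)$ and $\hat V(U,B^N)$. Its distortions are $D_1=\mathbb E\|U-\hat U\|^2/K$ and $D_2=\mathbb E\|V-\hat V\|^2/K$. It is *non-adaptive* if each encoder depends only on its own source.

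**Definition 2.** The *redundancies* of a code are $L_i=\frac K2\log(D_i/D_i^*)$. Let $L_{\rm ad}(K)$ be the infimum of $\max(L_1,L_2)$ over all codes. Let $L_{{\rm na},i}(K)$ be the infimum of $L_i$ over non-adaptive codes.

When $L_i=o(K)$, the relative gap $D_i/D_i^*-1$ is asymptotic to $2L_i/K$.

Throughout, $\rho$, $\gamma_1,\gamma_2>0$, and the rational rate $r=K/N$ are fixed, and constants may depend on them. Logarithms are natural and $C_i=\frac12\log(1+\gamma_i)$. For the direction from terminal 1 to terminal 2, we drop the index from $\gamma_1$, $C_1$, and $D_1^*$. The $\mathcal N(0,\nu I)$ density in any dimension is $\phi_\nu$, and we write $\phi=\phi_1$ and $q=\phi_{1+\gamma}$.

### B. Two Tools for Achievability

**Lemma 1 (Poisson Sampling [13], [14]).** *Let $W_1,W_2,\dots$ be i.i.d. with a positive density $p_{\rm ref}$. Let $\Pi_1<\Pi_2<\cdots$ be the points of an independent unit-rate Poisson process. For a density $p$, let $J$ minimize $\Pi_j\,p_{\rm ref}(W_j)/p(W_j)$. Then $W_J\sim p$ and $\mathbb E[J\mid W_J]\le1+p(W_J)/p_{\rm ref}(W_J)$.*

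It follows that
$$\zeta\triangleq\log J-\log\frac{p(W_J)}{p_{\rm ref}(W_J)}\quad\text{satisfies}\quad\mathbb Ee^\zeta\le2.\tag{1}$$

**Lemma 2 (Removing Common Randomness).** *Consider a $(K,N)$ code with common randomness whose inputs and reconstruction letters lie in $[-N,N]$. There is a deterministic $(K+1,N+1)$ code whose total distortions are larger by at most $O(1)$ and whose expected energies are larger by at most $O(\log N)$. It is non-adaptive if the original code is.*

*Proof.* As in [12], Carathéodory's theorem gives a mixture of five deterministic codes with the same two distortions and two energies. Terminal 1 draws one of them by quantizing its extra source letter. It announces the choice in the first channel use, with five amplitudes spaced $8\sqrt{\log N}$ apart. An error has probability $O(N^{-8})$ and costs $O(N^3)$. The extra letters are reconstructed as zero. For a non-adaptive code, do this separately in each direction. ∎

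The estimates in our constructions are locally uniform in the parameters. Moreover, $KD_i^*$ changes by $O(1)$ when $K$ and $N$ decrease by one, and by $O(x)$ when $N\gamma_i$ decreases by $x=o(N)$. We may therefore use common randomness and exceed the energy budgets by $x$, at a cost of $O(x+\log N)$ in redundancy.

### C. The Slack in the Converse

Let $T=(A^N,B^N)$, with values $t=(a,b)$. The law $P$ of $(U,V,T)$ has density $p(u,v)\pi_1(u,t)\pi_2(v,t)$, where
$$\pi_1(u,t)=\prod_n\phi\big(a_n-f_{1n}(u,b^{n-1})\big),\qquad\pi_2(v,t)=\prod_n\phi\big(b_n-f_{2n}(v,a^{n-1})\big).$$
Revealing $T$ to both decoders can only lower the redundancies. In all converse arguments we therefore take $\hat U=\mathbb E[U|V,T]$ and $\hat V=\mathbb E[V|U,T]$, so that $D_i\le s^2$. Define $e=U-\hat U$, $g=\hat U-\rho V$, and
$$F(v,t)=\log\frac{\int p(u|v)\pi_1(u,t)\,du}{q(a)}.$$

Let $Q_1$ be the law under which $(V,T)$ is distributed as under $P$, and $U$ is conditionally $\mathcal N(\hat U,D_1I)$. Define $Q_2$ in the same way with the terminals exchanged. Let $\Delta_i$ be the relative entropy of $P$ with respect to $Q_i$.

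**Lemma 3.** *Every code has the following properties, where $F=F(V,T)$.*

*(a) $\mathbb Ee^{-F}=1$ and $\mathbb EF+\Delta_1\le L_1$. Hence $0\le\Delta_1\le L_1$, $\mathbb EF^-\le1$, and $\mathbb E|F|\le L_1+2$. By symmetry, $0\le\Delta_2\le L_2$.*

*(b) $\nabla_vF=(\rho/s^2)g$, and for all $v,v',t$,*
$$F(v',t)\ge F(v,t)+\langle\nabla_vF(v,t),v'-v\rangle-\tfrac\lambda2\|v'-v\|^2.\tag{2}$$

*(c) Fix $\delta>0$. Outside an event of probability $O((1+L_1)/K)$, we have $\|U\|\le2\sqrt K$, and both $\|g\|^2$ and $\langle g,U\rangle$ are within $\delta K$ of $K(s^2-D_1)$.*

*Proof.* (a) Integrating over $b$ first gives $\mathbb Ee^{-F}=\int p(v)q(a)\pi_2(v,t)\,dv\,dt=1$. Thus $\mathbb EF\ge0$ and $P(F<-x)\le e^{-x}$. Since $p(u|v,t)=p(u|v)\pi_1(u,t)e^{-F(v,t)}/q(a)$,
$$F+\log\frac{dP}{dQ_1}=\log\frac{\pi_1(U,T)}{q(A^N)}+\log\frac{p(U|V)}{\phi_{D_1}(e)}.$$
By the power constraint, the first term on the right has mean at most $NC$. The second has mean $\frac K2\log(D_1/s^2)$. These two numbers add up to $L_1$.

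(b) Up to a term not involving $v$, the function $F(v,t)+\frac\lambda2\|v\|^2$ equals
$$\log\int e^{\rho\langle u,v\rangle/s^2}\phi_{s^2}(u)\pi_1(u,t)\,du.$$
This is smooth and convex in $v$, with gradient $(\rho/s^2)\hat U$.

(c) Fix a small $\delta'>0$. The vectors $g$ and $\hat U$ are functions of $(V,T)$. Under $Q_1$, the bounds
$$\big|\|e\|^2-KD_1\big|\le\delta'K,\qquad|\langle e,g\rangle|\le\delta'\sqrt K\|g\|,\qquad|\langle e,\hat U\rangle|\le\delta'\sqrt K\|\hat U\|$$
therefore fail with probability at most $e^{-cK}$ for large $K$. By data processing, they fail under $P$ with probability at most $(\Delta_1+\log2)/(cK)$.

Let $E=U-\rho V=g+e$. Except with exponentially small probability, $\|U\|\le2\sqrt K$, and $\|E\|^2$ and $\langle E,U\rangle$ are within $\delta'K$ of $Ks^2$. On these events $\|g\|$ and $\|\hat U\|$ are $O(\sqrt K)$. The claim now follows from
$$\|g\|^2=\|E\|^2-\|e\|^2-2\langle e,g\rangle,\qquad\langle g,U\rangle=\langle E,U\rangle-\|e\|^2-\langle e,\hat U\rangle.\qquad∎$$

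## III. Lossy Transmission with Adaptation

A digital description needs a safety margin against fluctuations of the sources and the noise. In the following code, the receiver signals when it has decoded, and the unused margin is spent on a refinement. The refinement needs a much smaller margin, which is reused in turn.

**Lemma 4 (Achievability).** *$L_{\rm ad}(K)=O(\log K)$.*

*Proof.* *1) Schedule.* For a constant $\kappa\ge1$ chosen below, let $n_0=N$ and $n_{k+1}=\lceil\kappa\sqrt{n_k\log n_k}\rceil$. Let $M$ be the first index with $n_M\le\log N$. For large $N$ we have $n_{k+1}\le n_k^{2/3}$ for all $k<M$, so
$$M=O(\log\log N),\qquad\sum_{k<M}\log n_k\le3\log N.\tag{3}$$

Each direction runs stages $k=0,\dots,M-1$. Stage $k$ starts after time $\sigma_k$, where $\sigma_0=0$. It is decoded at a time $\tau_k$ in the window
$$\mathcal W_k=\{N-4n_{k+1},\dots,N-2n_{k+1}\}$$
and acknowledged at time $\sigma_{k+1}=\tau_k+1$. Its planned length is $\ell_k=N-3n_{k+1}-\sigma_k$, which lies in $[n_k/2,4n_k]$. The end points of the window are thus $t_\pm=\sigma_k+\ell_k\pm n_{k+1}$. The two directions share the windows but have their own decoding times.

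Stage 0 describes all $d_0=K$ source letters. Stage $k\ge1$ refines a set $I_k$ of $d_k=\lfloor rn_{k-1}/2\rfloor$ letters. For large $N$ the sets $I_1,\dots,I_{M-1}$ can be chosen disjoint, and
$$n_k\le d_k\le n_k^2,\qquad n_k^2/d_k=O(\log n_k)\qquad(k\ge1).\tag{4}$$

*2) One stage.* We describe the direction from terminal 1 to terminal 2. We drop the index $k$ and restrict all source vectors to the $d$ letters of the stage.

Terminal 2 holds an estimate $\tilde U$, initially $\rho V$, with error $e=U-\tilde U$. The nominal error variance is $\nu=s^2$ in stage 0 and $\nu=s^2e^{-2C\ell_0/K}$ in the later stages. Define $\theta$ by
$$\tfrac d2\log(1+\theta\nu)=C\ell.$$
Then $\theta\le c\,n/d$ always, with $c$ independent of $\kappa$.

Terminal 1 applies Lemma 1 with fresh common randomness, $p_{\rm ref}=\phi$, and $p(w)=\phi(w-\sqrt\theta U)$. Thus $W_J=\sqrt\theta U+G$, where $G$ is standard Gaussian and independent of the sources and the earlier stages. Every index $j$ has a codeword of i.i.d. $\mathcal N(0,\gamma)$ symbols $c_j(t)$. Terminal 1 sends $c_J(t)$ at each time $t$ until it is acknowledged.

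Let $\tilde p(w)=\phi_{1+\theta\nu}(w-\sqrt\theta\tilde U)$ and
$$\Lambda_j(t)=\sum_{\sigma<t'\le t}\log\frac{\phi(A_{t'}-c_j(t'))}{q(A_{t'})}.$$
Say that $j$ *passes* at time $t$ if
$$\log\frac{\tilde p(W_j)}{\phi(W_j)}+\Lambda_j(t)\ge\log j+7\log n.\tag{5}$$
Terminal 2 decodes at the first $t\in\mathcal W_k$ at which some $j\le e^{n^2}$ passes, and takes the least such $j$. If there is none, it takes $j=1$ at time $t_+$. It then adds $\frac{\sqrt\theta\nu}{1+\theta\nu}(W_j-\sqrt\theta\tilde U)$ to $\tilde U$. When $j=J$, the new error is
$$e'=\frac{e-\sqrt\theta\,\nu G}{1+\theta\nu}.\tag{6}$$

*3) Acknowledgments.* At time $\tau_k+1$, terminal 2 adds a pulse of height $b_k=\sqrt{40(1+\gamma_2)\log n_k}$ to its own data symbol. Terminal 1 takes the pulse to be at the first $t\in\mathcal W_k+1$ with $B_t>b_k/2$, or at the last time in $\mathcal W_k+1$ if there is none. It subtracts $b_k$ from that observation before decoding. A correctly detected pulse therefore does not disturb the reverse direction.

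Given the past, each data symbol is $\mathcal N(0,\gamma_i)$, or zero after the last stage. Each terminal sends one pulse per window. By (3), the expected energies are at most $N\gamma_i+O(\log N)$, whether or not errors occur.

Finally, inputs are clipped to $[-N,N]$. Reconstruction letters in $I_k$ are clipped to $[-n_k,n_k]$, and all others to $[-N,N]$.

*4) Failure probabilities.* We analyze an *ideal run*, in which pulses are detected correctly, nothing is clipped, and the receiver always uses $J$. It decodes at the first time in the window at which $J$ passes, or else at $t_+$.

In this run $e\sim\mathcal N(0,\nu I)$ at the start of every stage. This follows from (6), since $\ell_0$ is deterministic and the sets $I_k$ are disjoint. For $k\ge1$, however, $\theta$ may depend on $e$.

The index $J$ passes when $\Lambda_J(t)\ge\iota+\zeta+7\log n$, where
$$\iota=\log\frac{p(W_J)}{\tilde p(W_J)}=C\ell+\frac{\theta(\|e\|^2-\nu d)-\theta\nu(\|G\|^2-d)+2\sqrt\theta\langle e,G\rangle}{2(1+\theta\nu)}.\tag{7}$$
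For the analysis, extend $A_t=c_J(t)+Z_{2t}$ to the whole window. The increments of $\Lambda_J$ are then i.i.d., subexponential, of mean $C$, and independent of $(\ell,\iota,\zeta)$.

Apply Bernstein's inequality to these increments and to the three quadratic forms in (7), and use (1) and $\theta\le cn/d$. With probability $1-O(n^{-4})$,
$$\iota=C\ell+O(\sqrt{n\log n}),\qquad\zeta\le4\log n,\qquad\Lambda_J(t_\pm)=C(\ell\pm n_{k+1})+O(\sqrt{n\log n}).$$
With the same probability, $\log J=\zeta+\frac\theta2\|U\|^2+\sqrt\theta\langle U,G\rangle\le n^2$. The constants here do not depend on $\kappa$. We fix $\kappa$ so large that, with probability $1-O(n^{-4})$,
$$\Lambda_J(t_-)\le\iota\quad\text{and}\quad J\text{ passes at }t_+.\tag{8}$$

Next consider a wrong index $j$. On $\{j\ne J\}$, averaging $e^{\Lambda_j(t)}$ over the codeword $c_j$ gives 1. Also $\mathbb E[\tilde p(W_j)/\phi(W_j)]=1$. By Markov's inequality, the probability that $j\neq J$ and (5) holds is at most $1/(jn^7)$. Summing over $j\le e^{n^2}$ and $t\in\mathcal W_k$ gives $O(n^{-4})$.

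Data plus noise exceeds $b_k/2$ in magnitude with probability at most $2n^{-5}$ at each time, so pulse errors also have probability $O(n^{-4})$. Some input of the ideal run exceeds $N$ in magnitude with probability $O(N^{-4})$.

If none of these failures occurs in stages $0,\dots,k$ of either direction, the actual and ideal runs agree through stage $k$. They therefore disagree by that stage with probability $O(n_k^{-4})$.

*5) Expected durations.* In the ideal run, either $\tau=t_-$ or $J$ did not pass at time $\tau-1$. Hence
$$\Lambda_J(\tau)\le\iota+\zeta^++7\log n+\max_t|\Lambda_J(t)-\Lambda_J(t-1)|+(\Lambda_J(t_-)-\iota)^+.$$
Here $\mathbb E\zeta^+\le2$, and the maximum has mean $O(\log n)$. The last term has mean $O(1/n)$, by (8) and the Cauchy–Schwarz inequality.

By (7), $\mathbb E\iota-C\,\mathbb E\ell$ is zero in stage 0. In later stages it is $O(n/\sqrt d)$, which is $O(\log n)$ by (4). Wald's identity now gives
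$$\mathbb E(\tau_k-\sigma_k)\le\mathbb E\ell_k+O(\log n_k).$$
But $\sum_k(\tau_k-\sigma_k)=\tau_{M-1}-(M-1)\ge N-4\log N-M$. Therefore
$$\sum_{k<M}\mathbb E\ell_k\ge N-O(\log N).\tag{9}$$

*6) Distortion.* Since $N-\ell_0=3n_1$, the total ideal distortion after stage 0 is
$$KD^*e^{2C(N-\ell_0)/K}=KD^*+2CD^*(N-\ell_0)+O(\log N).$$
By (6), stage $k\ge1$ lowers it by
$$\mathbb E\big[\nu d(1-e^{-2C\ell/d})\big]+\mathbb E\big[(\|e\|^2-\nu d)(1-(1+\theta\nu)^{-2})\big]\ge2C\nu\,\mathbb E\ell-O\Big(\frac{n^2}d+\frac n{\sqrt d}\Big).$$
As $\nu\ge D^*$, relations (3), (4), and (9) bound the final ideal distortion by $KD^*+O(\log N)$.

Consider a letter $u$ whose reconstruction is completed in stage $k$. Its actual squared error exceeds the ideal one by at most
$$4n_k^2\,\mathbf 1\{\text{the runs disagree by stage }k\}+4u^2\,\mathbf 1\{|u|>n_k\}.$$
There are at most $n_k^2$ such letters, so each stage adds $O(1)$ in expectation. The same analysis holds in the other direction, and Lemma 2 completes the proof. ∎

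The converse plays the two directions against each other. If $L_1$ is small, then $F$ is close to zero although its gradient has length of order $\sqrt K$. This confines $V$ to a thin set that terminal 1 can identify from $(U,T)$. If $L_2$ is small, then $V$ is nearly Gaussian given $(U,T)$, and so cannot be confined in this way.

**Lemma 5 (Converse).** *There is a constant $c=c(\rho,\gamma_1,\gamma_2,r)>0$ such that every code satisfies*
$$(1+L_1)e^{L_2}\ge c\sqrt K\qquad\text{and}\qquad(1+L_2)e^{L_1}\ge c\sqrt K.$$

*Proof.* We prove the first inequality. Put $m=1+L_1$. Since $L_1,L_2\ge0$, we may assume that $K$ is large and $m\le\sqrt K$. Then $D_1=D^*+o(1)$. Let $\omega=U/\|U\|$, $c_1=\rho(s^2-D^*)/(4s^2)$, and
$$\Gamma=\{\langle\nabla_vF(V,T),\omega\rangle\ge c_1\sqrt K\}.$$
By Lemma 3(b) and (c),
$$P(\Gamma^c)=O(m/K).\tag{10}$$

We next estimate the same event under $Q_2$. Condition on $(U,T)$ and on the component $v_0$ of $V$ orthogonal to $\omega$. The remaining coordinate of $V$ is Gaussian with variance $D_2\in[D_2^*,1]$. Put $f(x)=F(v_0+x\omega,T)$ and, for $y>0$,
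$$\mathcal S_y=\{x:\ f'(x)\ge c_1\sqrt K,\ |f(x)|\le y\}.$$
If $x<x'\le x+1$ both belong to $\mathcal S_y$, then (2) gives
$$2y\ge f(x')-f(x)\ge(x'-x)\big(c_1\sqrt K-\tfrac\lambda2\big).$$
So $\mathcal S_y$ meets each unit interval in a set of diameter $O(y/\sqrt K)$. The suprema of the Gaussian density over consecutive unit intervals have a bounded sum. Hence $Q_2(\Gamma\cap\{|F|\le y\})\le c_2y/\sqrt K$ for all $y>0$, and
$$\mathbb E_{Q_2}\big[\mathbf 1_\Gamma e^{-|F|/m}\big]=\int_0^\infty e^{-y}Q_2(\Gamma\cap\{|F|\le my\})\,dy\le\frac{c_2m}{\sqrt K}.\tag{11}$$

Take $\psi=\mathbf 1_\Gamma\,\big(\log(\sqrt K/m)-|F|/m\big)$. Then
$$\begin{aligned}
L_2&\ge\mathbb E_P\psi-\log\mathbb E_{Q_2}e^\psi\\
&\ge P(\Gamma)\log(\sqrt K/m)-2-\log(1+c_2)\\
&\ge\log(\sqrt K/m)-O(1).
\end{aligned}$$
The first line is the Donsker–Varadhan inequality together with $\Delta_2\le L_2$. The second uses (11) and $\mathbb E|F|\le2m$. The third uses (10) and $m\le\sqrt K$. ∎

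**Theorem 6 (Redundancy with Adaptation).** *For fixed $0<|\rho|<1$, positive SNRs, and rational rate $r>0$,*
$$\tfrac12\log K-\log\log K-O(1)\le L_{\rm ad}(K)\le O(\log K).$$

*Proof.* The upper bound is Lemma 4. By Lemma 5, $L=\max(L_1,L_2)$ satisfies $L+\log(1+L)\ge\frac12\log K-O(1)$, which gives the lower bound. ∎

Concatenating codes shows that $L_{\rm ad}(jK)\le jL_{\rm ad}(K)$. Theorem 6 therefore forces $L_{\rm ad}(K)>0$ for every $K$. In particular, for $0<|\rho|<1$, all scalar codes, linear or not, are bounded away from $(D_1^*,D_2^*)$. Lemma 5 also shows that bounded redundancy in one direction would force redundancy $\Omega(\sqrt K)$ in the other.

## IV. Lossy Transmission without Adaptation

A non-adaptive system consists of two one-way systems that can be designed separately. We treat the direction from terminal 1 to terminal 2, write $A=A^N$, and set
$$\beta=\rho^2\big(1-(1+\gamma)^{-1/r}\big),\qquad\mathcal V=\beta-\tfrac12\beta^2.\tag{12}$$

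At rate one we use a relative of scalar coding. A quantization residual is sent uncoded, in a basis determined by the quantization index. The index is not transmitted, and the receiver identifies it by finding the basis in which $A$ agrees with $V$.

**Lemma 7 (Achievability).** *For every rate, $L_{{\rm na},1}(K)=O(\sqrt{K\log K})$. For $r=1$, with $\epsilon=1/(1+\gamma)$,*
$$L_{{\rm na},1}(K)\le(1+o(1))\sqrt{(1+\rho^2\epsilon^2)\,\mathcal VK\log K}.$$

*Proof.* For the first claim, run stage 0 of Lemma 4 without pulses, and let the sender transmit throughout. The redundancy is at most $3Cn_1+O(\log N)$. Now let $r=1$.

*1) The code.* Fix $\delta>0$. Define $m$, $D$, $\nu$, and $\alpha$ by
$$m=(1+\delta)\sqrt{(1+\rho^2\epsilon^2)\mathcal VK\log K},\qquad D=D^*e^{2m/K},\qquad\frac1D=\frac{1+\gamma}\nu+\lambda,\qquad\alpha^2=\frac\gamma\nu.$$
With $y=1-\rho^2\epsilon$, we have $D\to s^2\epsilon$ and $\nu\to s^2/y\in(0,1)$. Let
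$$W=(1-\nu)U+\sqrt{\nu(1-\nu)}\,\Big(G_\perp+\chi\frac U{\|U\|}\Big),\qquad S=U-W,$$
where $G_\perp$ is standard Gaussian on the orthogonal complement of $U$.

If $\chi$ were an independent standard Gaussian, the density $p_{\rm G}$ of $W$ given $U$ would satisfy $p_{\rm G}(W)/\phi_{1-\nu}(W)=\phi_\nu(S)/\phi(U)$. We instead take $\chi$ uniform on $[\chi_0,\chi_0+1]$, where
$$\chi_0=\frac{(\nu-s^2/b)(\|U\|^2-K)+(1-\nu)(\|G_\perp\|^2-K)}{2\sqrt{\nu(1-\nu)K}},\qquad b=\epsilon\gamma+\frac D\nu.$$
This choice cancels the fluctuations known to the sender. Call the resulting density $p$. We have
$$\|S\|^2/\nu=\nu\|U\|^2-2\sqrt{\nu(1-\nu)}\,\chi\|U\|+(1-\nu)(\|G_\perp\|^2+\chi^2).$$
Since $\mathbb E\chi^2=O(1)$, it follows that $\mathbb E\|S\|^2=K\nu+O(\sqrt K)$.

With probability $1-O(1/K)$, both $\|U\|^2$ and $\|G_\perp\|^2$ equal $K+O(\sqrt{K\log K})$. On this *typical event*, $\chi=O(\sqrt{\log K})$, $\langle S,U\rangle=K(\nu+o(1))$, and
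$$\log\frac{p(W)}{p_{\rm G}(W)}=O(\log K),\qquad b\Big(\frac{\|S\|^2}\nu-K\Big)-s^2(\|U\|^2-K)=O(\sqrt K).\tag{13}$$

The sender draws $W=W_J$ by Lemma 1 with $p_{\rm ref}=\phi_{1-\nu}$. Each index $j$ has an independent uniformly random orthogonal matrix $O_j$, and the channel input is $\alpha O_JS$. The receiver computes
$$\mathcal L_j=\frac{\int\phi_\nu(u-W_j)\,p(V|u)\,\phi\big(A-\alpha O_j(u-W_j)\big)\,du}{j\,\phi(V)\,q(A)}.$$
It takes the least $j\le e^{K^2}$ with $\log\mathcal L_j\ge K^{1/4}$, or $j=1$ if there is none. Its estimate is
$$W_j+D\big[\rho(V-\rho W_j)/s^2+\alpha O_j^{\mathsf T}A\big].$$

Write $V=\rho U+s\xi$ and $O_J^{\mathsf T}A=\alpha S+Z$. Then $\xi$ and $Z$ are independent standard Gaussian vectors, independent of $(U,W)$. With the correct index, the estimation error is
$$e=(D/\nu)S-D(\rho\xi/s+\alpha Z).$$
Hence $\mathbb E\|e\|^2=KD+O(\sqrt K)$, and the expected energy is $K\gamma+O(\sqrt K)$.

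*2) The true index.* As a function of $u$, the integrand in $\mathcal L_J$ is proportional to a Gaussian density with covariance $DI$, centered at the estimate. Evaluating it at $u=U$ gives $\log\mathcal L_J=\Psi-\zeta-\log(p(W)/p_{\rm G}(W))$, where
$$\Psi=m+\tfrac12\Big(\epsilon\|\alpha S+Z\|^2-\|Z\|^2+\frac{\|e\|^2}D-\|sU-\rho\xi\|^2\Big).$$

Condition on a typical $(U,W)$. The conditional mean of $\Psi-m$ is half of the second expression in (13), so it is $O(\sqrt K)$. Up to $o(1)$ changes in the coefficients, the part of $\Psi$ that depends on $(\xi,Z)$ is
$$\rho\Big\langle sU-\frac{\epsilon y}sS,\xi\Big\rangle+\rho^2\epsilon^2\alpha\langle S,Z\rangle-\frac\beta2\|\xi\|^2-\frac{\beta\epsilon}2\|Z\|^2+\sqrt{\beta\epsilon y}\,\langle\xi,Z\rangle.$$
These five terms are uncorrelated. As $\beta=\rho^2(1-\epsilon)$, their variances divided by $K$ tend to
$$\beta(1-\epsilon)-\beta^2+\rho^2\epsilon^2\beta,\qquad\rho^2\epsilon^3\beta,\qquad\tfrac12\beta^2,\qquad\tfrac12\beta^2\epsilon^2,\qquad\beta\epsilon-\rho^2\epsilon^2\beta.$$
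The sum is $\mathcal V+\frac12\rho^2\epsilon^2\beta(1+\epsilon)\le(1+\rho^2\epsilon^2)\mathcal V$.

For a quadratic polynomial in standard Gaussians with bounded Hessian, diagonalization gives
$$\log\mathbb Ee^{-t(\Psi-\mathbb E\Psi)}=\tfrac12t^2(1+O(t))\operatorname{Var}\Psi\qquad(t\to0).$$
The Chernoff bound, (1), and (13) now give
$$\Pr(\log\mathcal L_J<K^{1/4})\le K^{-(1+\delta)^2/2+o(1)}+O(1/K)=O(K^{-1/2}).$$
By (1) and (13), also $\log J=O(K)$ with probability $1-O(1/K)$.

*3) Wrong indices.* For any $x$, the integral of $\phi(a-x)$ over a sphere $\|a\|=R$ is at most $\int\|\nabla\phi\|\le\sqrt K$. This follows by integrating the radial derivative outward from the sphere. Averaging over a uniformly random orthogonal matrix $O$ therefore gives
$$\frac{\mathbb E_O\,\phi(A-Ox)}{q(A)}\le\frac{\sqrt K}{q_{\rm rad}(\|A\|)},$$
where $q_{\rm rad}$ is the density of the norm under $q$.

With probability $1-O(1/K)$, we have $\|A\|^2=K(1+\gamma)+O(\sqrt{K\log K})$. On this event $q_{\rm rad}(\|A\|)\ge K^{-O(1)}$, by Stirling's formula. Restrict to this event and to $\{j\ne J\}$, and average $\mathcal L_j$ over $O_j$. Then drop the restrictions and average over $W_j$, which is independent of $V$. The result is at most $K^{O(1)}/j$. So a wrong index is accepted with probability $O(1/K)+K^{O(1)}e^{-K^{1/4}}$.

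*4) Distortion.* Project the estimate onto the ball of radius $2\sqrt K$, and clip the inputs to $[-N,N]$. The clipping does not act on the typical event. When $\|U\|\le2\sqrt K$, the projection does not increase the error and keeps the squared error below $16K$. The event $\|U\|>2\sqrt K$ contributes $o(1)$. Failures thus cost $O(\sqrt K)$, and the total distortion is at most $KD+O(\sqrt K)$.

By Lemma 2 and the remark after it, $L_{{\rm na},1}(K)\le m+O(\sqrt K)$. Letting $\delta\downarrow0$ completes the proof. ∎

**Lemma 8 (Converse).** *For every rate, $L_{{\rm na},1}(K)\ge(1-o(1))\sqrt{\mathcal VK\log K}$.*

*Proof.* It suffices to consider a sequence of non-adaptive codes with $L=L_1\le\sqrt K\log K$. Then $D=D_1\to D^*$. Now $\pi_1$, $F$, and $\hat U$ depend on $T$ only through $A$. Moreover, $\xi=(V-\rho U)/s$ is standard Gaussian and independent of $(U,A)$.

*1) A good decoder is nearly affine in $V$.* Let $H=\hat U-\rho DV/s^2$. Let $V'=\rho U+s\xi'$, where $\xi'$ is an independent copy of $\xi$. Let $H'$ be $H$ with $V'$ in place of $V$, and put $D'=D/(1+\lambda D)$. The estimator
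$$(D'/D)H+\rho D'(V+V')/s^2$$
has error $(D'/D)e-\rho D'\xi'/s$, so its total mean squared error is $KD'$. By symmetry, the same is true with $H'$ in place of $H$.

On the other hand, the differential entropy $h(U|V,A)$ equals $\frac K2\log(2\pi{\rm e}D)-\Delta_1$. The Gaussian maximum entropy bound gives $I(U;V'|V,A)\le\frac K2\log(1+\lambda D)$. Hence
$$h(U|V,V',A)\ge\tfrac K2\log(2\pi{\rm e}D')-L.$$
The minimum mean squared error given $(V,V',A)$ is therefore at least $KD'e^{-2L/K}\ge KD'-2D'L$.

By orthogonality, both estimators are within squared $L^2$ distance $2D'L$ of $\mathbb E[U|V,V',A]$. With $\bar H=\mathbb E[H|U,A]$, we obtain
$$\mathbb E\|H-\bar H\|^2=\tfrac12\mathbb E\|H-H'\|^2=O(L).\tag{14}$$

Put $f(x)=F(\rho U+sx,A)$ and $\beta_K=\rho^2(1-D/s^2)$, so that $\beta_K\to\beta$. By Lemma 3(b),
$$\nabla f(\xi)=\mu-\beta_K\xi+R(\xi),\tag{15}$$
where $\mu=(\rho/s)(\bar H-\beta_KU)$ is a function of $(U,A)$ and $R(\xi)=(\rho/s)(H-\bar H)$.

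By Lemma 3(c), $\|\nabla f(\xi)\|^2/K\to\beta$ in probability. By (14), $\|R(\xi)\|^2/K\to0$ in probability. Since $\xi$ is independent of $\mu$, it follows that
$$\|\mu\|^2/K\to\beta-\beta^2\ \text{ in probability},\qquad\langle\mu,\xi\rangle=O_P(\sqrt K).\tag{16}$$

*2) A change of measure.* Given $(U,A)$, let
$$\mathcal B=\{x:\ f(x)<-\log K\ \text{ or }\ \|R(x)\|^2>K/\log K\}.$$
By Lemma 3(a) and (14), $\Pr(\xi\in\mathcal B)=O(K^{-1/2}\log^2K)$.

Fix $0<\kappa<1$, and define
$$\eta=\kappa\sqrt{\frac{\log K}{\mathcal VK}},\qquad\xi^\circ=\xi-\eta\big(\mu-\tfrac\beta2\xi\big).$$
Given $(U,A)$, the vector $\xi^\circ$ is $\mathcal N(-\eta\mu,(1+\eta\beta/2)^2I)$. Its log-likelihood ratio against $\phi$, evaluated at $\xi^\circ$, is
$$\frac{\|\xi^\circ\|^2-\|\xi\|^2}2-K\log\Big(1+\frac{\eta\beta}2\Big)=\eta^2\Big(\frac{\|\mu\|^2}2+\frac{K\beta^2}4\Big)+O_P(\eta\sqrt K).$$
By (16), this equals $(\kappa^2/2+o_P(1))\log K$. Since $\kappa^2/2<(1+\kappa^2)/4<1/2$,
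$$\Pr(\xi^\circ\in\mathcal B)\le K^{(1+\kappa^2)/4}\Pr(\xi\in\mathcal B)+o(1)\to0.$$

Now apply (2) between $\xi^\circ$ and $\xi$, noting that $\|\xi-\xi^\circ\|^2=O_P(\log K)$. On $\{\xi^\circ\notin\mathcal B\}$, relations (15) and (16) give
$$\begin{aligned}
F=f(\xi)&\ge-\log K+\eta\big\langle\mu-\beta\xi,\ \mu-\tfrac\beta2\xi\big\rangle-o_P(\eta K)\\
&=(\kappa-o_P(1))\sqrt{\mathcal VK\log K}.
\end{aligned}$$
Since $\mathbb EF^-\le1$, we conclude that $L\ge\mathbb EF\ge(\kappa-o(1))\sqrt{\mathcal VK\log K}$. Letting $\kappa\uparrow1$ completes the proof. ∎

Lemmas 7 and 8 together give the following result.

**Theorem 9 (Redundancy without Adaptation).** *Fix $0<|\rho|<1$, positive SNRs, and a rational rate $r>0$. Then $L_{{\rm na},i}(K)=\Theta(\sqrt{K\log K})$ for $i=1,2$. If $r=1$ and $\mathcal V_i$ is given by (12) with $\gamma=\gamma_i$, then*
$$1-o(1)\le\frac{L_{{\rm na},i}(K)}{\sqrt{\mathcal V_iK\log K}}\le\sqrt{1+\frac{\rho^2}{(1+\gamma_i)^2}}+o(1).$$
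*The lower bound holds at every rate.*

At rate one and an SNR of 10 dB, the two constants differ by less than $0.5\%$ for every $\rho$.

## V. Conclusion

We determined the order of convergence in the Gaussian two-way coding theorem of [3] for $0<|\rho|<1$. To bring both distortions within a factor $1+\varepsilon$ of their limits as $\varepsilon\to0$, the necessary and sufficient blocklength has order $\varepsilon^{-1}\log(1/\varepsilon)$ with adaptation and $\varepsilon^{-2}\log(1/\varepsilon)$ without it. Splitting the system into two one-way systems is thus optimal in the limit, but nearly squares the delay.

We have not found the constant in Theorem 6 or closed the remaining factor in Theorem 9. It is also open whether one direction can have bounded redundancy when the other is sacrificed. Our constructions use the expected power constraint of [3], and a per-codeword constraint would need a separate achievability analysis.
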